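\documentclass[12pt]{amsart}

\usepackage[margin = 1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true, urlcolor=blue, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Comp}{Comp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}

\title{The topology of completions in log-linear models}
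\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partial observation records the probabilities of some outcomes of a discrete random variable. Cai, Recke, and Yahl proved that a positive observation of $d$ outcomes with linearly independent exponent vectors has at most two completions to a $d$-dimensional log-linear model, and they left open the case of fewer outcomes. We determine the set of completions for every log-linear model, every set of observed outcomes, and every partial observation, zeros included. It is empty, a point, or homeomorphic to an explicit polyhedral complex, which for positive observations is a sphere or a closed ball. With $m$ observed outcomes, the largest possible number of connected components is one if $m<d$, two if $m=d$, and the number of facets of a cyclic polytope if $m>d$. When the observed exponent vectors do not span all the others, we also show that the completable region is a closed ball.

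\vspace{\baselineskip}

\noindent\textbf{Keywords:} Log-linear model, toric variety, completion, algebraic moment map, homotopy type, cyclic polytope

\noindent\textbf{MSC2020 subject classification:} Primary: 62R01, Secondary: 14M25, 14P10, 52B05
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Suppose that a probability distribution is known to lie in a given statistical model, but that the probabilities of only some of its outcomes have been measured. The distributions in the model that agree with the measurements form a set, which records everything that remains undetermined. We study the shape of this set.

To fix terminology, a \textit{statistical model} on the outcomes $[n]=\{1,\dotsc,n\}$ is a subset $\M$ of the probability simplex $\Delta_{n-1}\subseteq\R^n$. A set $E\subseteq[n]$ of observed outcomes gives a coordinate projection $\pi_E:\R^n\to\R^E$. A \textit{partial observation} is a point $y\in\R^E$, and its \textit{completions} are the points of
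\begin{align*}
\Comp(y)=\{p\in\M:\pi_E(p)=y\}.
\end{align*}
The partial observations that have a completion form the \textit{completable region} $\pi_E(\M)$. Our models are the log-linear models $\M_A$, which are cut out of the simplex by the toric variety of an integer matrix $A$. We write $d=\rank A-1$ for the dimension of $\M_A$, and $A_E$ for the submatrix of columns indexed by $E$.

Kubjas and Rosen \cite{KR} treated the independence model of two random variables. For positive partial matrices they parametrized completions by a sphere, and for partial matrices with zeros they wrote the set of completions as a union indexed by vertex covers. Kahle, Kubjas, Kummer, and Rosen \cite{KKKR} studied the completable region for more variables. General log-linear models were taken up by Cai, Recke, and Yahl \cite{CRY}. Their main result, \cite[Theorems 4.13 and 4.16]{CRY}, assumes that $|E|=\rank A_E=d$ and that $y$ has no zero coordinate. It says that a completable $y$ has one or two completions, and it identifies which case occurs. They pose the description of the completions for $|E|<d$ as an open problem \cite[Section 4]{CRY}.

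Two examples show what happens outside these hypotheses. First take the surface in $\Delta_3$ defined by $p_1p_2p_3=p_4^3$, and observe $p_4=y$. By the inequality of arithmetic and geometric means, there is no completion for $y>1/4$ and exactly one for $y=1/4$. For $0\le y<1/4$ the completions form a closed curve. Next, toss three independent biased coins, and suppose that the three outcomes with exactly one head have probability zero. Then either every coin always shows tails, or two of the coins always show heads. The completions form an isolated point and three arcs with a common endpoint. There are infinitely many, but they make up two connected components. If the outcome with three heads also has probability zero, then exactly four completions remain.

Our main result describes $\Comp(y)$ with no hypothesis on $E$ or $y$. We prove in Theorem \ref{thm:main} that $\Comp(y)$ is empty, is a point, or is mapped homeomorphically by an explicit map onto a polyhedral complex that depends only on $A$, $E$, and the support of $y$. Put $c=\rank A-\rank A_E$. For positive $y$ the complex is a sphere or a closed ball of dimension $c-1$. The theorem of Cai, Recke, and Yahl is contained in the case $c=1$, and the case $c\ge2$ answers their open problem. For general $y$ the complex is contractible, or is homotopy equivalent to the $c$-fold suspension of an explicit simplicial complex, and every finite simplicial complex occurs. This is shown in Theorem \ref{thm:homotopy} and Corollary \ref{cor:universal}.

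From this we obtain the general form of the bound ``at most two''. By Theorem \ref{thm:count}, the largest number of connected components of $\Comp(y)$, over all log-linear models of dimension $d\ge1$ and all observations of $m\ge1$ outcomes, is
\begin{align}\label{eq:gamma}
\gamma(m,d)=\begin{cases}
1&\text{if }m<d,\\
2&\text{if }m=d,\\
\dbinom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\dbinom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}&\text{if }m>d.
\end{cases}
\end{align}
Each value is attained by a finite set of completions. Theorem \ref{thm:betti} gives sharp bounds for the Betti numbers. Finally, for $c\ge1$, Theorem \ref{thm:region} shows that the completable region is a closed ball and identifies its boundary, extending \cite[Theorem 4.11]{CRY}.

Several ingredients are classical. Proposition \ref{prop:birch} is a form of Birch's theorem \cite{Birch}. The numbers \eqref{eq:gamma} are those in Klee's theorem on deleting $m$ vertices from the graph of a $d$-polytope \cite{Klee}, which extends Balinski's theorem \cite{Balinski}; see \cite{Floystad} for a homological version of the latter. Klee's theorem corresponds to observing zeros at vertices, and our extremal examples are his. The bounds rely on the upper bound theorem \cite{McMullen,Stanley}, and Section \ref{sec:region} adapts an argument of Basu, Gabrielov, and Vorobjov \cite{BGVcubes}. What connects completions to this polyhedral geometry is Lemma \ref{lem:monotone}: in suitable moment coordinates, the sum of the coordinates of a point increases strictly along rays.

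Section \ref{sec:background} collects background and notation. In Section \ref{sec:toric} we complete to the non-negative toric variety, where coordinates need not sum to one. Section \ref{sec:model} contains the results on completions to the model, and Section \ref{sec:region} treats the completable region.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Toric Varieties and Facial Sets}\label{sec:background}
We work in the setting of \cite{CRY}. Let $A\in\mathbb{Z}_{\ge0}^{k\times n}$ have columns $a_1,\dotsc,a_n$, all with the same positive sum. The \textit{toric variety} $X_A\subseteq\mathbb{C}^n$ is the Zariski closure of the image of $\theta\mapsto(\theta^{a_1},\dotsc,\theta^{a_n})$. It is a cone, and $X_A^{\ge0}$ and $X_A^{>0}$ denote its non-negative and positive real points. The \textit{mass} of $p\in\R^n_{\ge0}$ is $|p|=\sum_ip_i$, and its \textit{support} $\supp(p)$ is the set of indices of its non-zero coordinates. The \textit{log-linear model} of $A$ is
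\begin{align*}
\M_A=\{p\in X_A^{\ge0}:|p|=1\}.
\end{align*}
The \textit{algebraic moment map} $\mu_A(p)=Ap$ sends $\M_A$ to the polytope $P_A=\conv(a_1,\dotsc,a_n)$.

For $J\subseteq[n]$, we write $\im A_J$ and $\cone(A_J)$ for the real span and the non-negative span of the columns indexed by $J$. Interiors and boundaries of convex sets are taken within their affine spans. Every finite set of rational points that affinely spans $\R^d$ is affinely isomorphic to the set of columns of a matrix $A$ as above, of rank $d+1$. To see this, clear denominators, translate into the positive orthant, and append a row that equalizes the column sums.

\begin{definition}
A set $F\subseteq[n]$ is a \textit{facial set} of $A$ if some linear functional vanishes on $a_i$ for $i\in F$ and is positive on $a_i$ for $i\notin F$. A \textit{facet} is a maximal proper facial set. We call $J\subseteq[n]$ \textit{central} if it is not contained in a proper facial set of $A$.
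\end{definition}

Both $\emptyset$ and $[n]$ are facial sets, and intersections of facial sets are facial. We use the following standard description of the non-negative toric variety.

\begin{lemma}[\cite{Fulton,GMS}]\label{lem:orbits}
The set $X_A^{\ge0}$ is the closure of $X_A^{>0}$. A point $p\in\R^n_{\ge0}$ lies in $X_A^{\ge0}$ if and only if $\supp(p)$ is a facial set and there is $w\in\R^k$ with $p_i=e^{w^Ta_i}$ for all $i\in\supp(p)$.
\end{lemma}

Given $S\subseteq[n]$, let $V=\im A/\im A_S$, and use a bar for images in $V$. Thus $\bar Ax=\sum_ix_i\bar a_i$ for $x\in\R^n$. We set
\begin{align*}
C=\cone(\bar a_1,\dotsc,\bar a_n)\qquad\text{and}\qquad C_F=\cone(\bar a_i:i\in F).
\end{align*}
The cone $C$ spans $V$, and it may contain lines.

\begin{lemma}\label{lem:faces}
The map $F\mapsto C_F$ is an isomorphism from the lattice of facial sets containing $S$ to the lattice of non-empty faces of $C$. For such $F$ and for $x\in\R^n_{\ge0}$, we have $\bar Ax\in C_F$ if and only if $\supp(x)\subseteq F$.
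\end{lemma}
\begin{proof}
The functionals on $V$ that are non-negative on $C$ are the functionals on $\im A$ that are non-negative on all columns and vanish on those of $A_S$. Each one defines a facial set $F\supseteq S$ and a face of $C$, and all of these arise in this way. It vanishes at $\bar Ax$ exactly when $\supp(x)\subseteq F$. Hence its face is $C_F$, and $F=\{i:\bar a_i\in C_F\}$.
\end{proof}

We write $\simeq$ for homotopy equivalence and $\Sigma$ for suspension, with the conventions $\Sph^{-1}=\emptyset$ and $\Sigma^c\emptyset=\Sph^{c-1}$. We need three facts from topology; see \cite[Section 10]{Bjorner} and \cite[Section 4.G]{Hatcher}.
\begin{enumerate}
\item[(T1)] A union of two contractible subcomplexes of a simplicial complex is homotopy equivalent to the suspension of their intersection.
\item[(T2)] If a simplicial complex is covered by finitely many subcomplexes whose non-empty intersections are all contractible, then it is homotopy equivalent to the nerve of the cover.
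\item[(T3)] Let $f$ be a continuous map of metric spaces, and take a finite open cover of its target. If $f^{-1}(U)\to U$ is a homotopy equivalence whenever $U$ is an intersection of one or more members of the cover, then $f$ is a homotopy equivalence.
\end{enumerate}
We apply (T1) and (T2) only to open subsets of finite unions of convex polyhedra, covered by their intersections with finitely many convex polyhedra. Such a set has a triangulation in which the members of the cover are subcomplexes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Completion to the Non-negative Toric Variety}\label{sec:toric}
Let $E\subseteq[n]$ be arbitrary, and call $c=\rank A-\rank A_E$ its \textit{corank}. We say that $y\in\R^E$ is \textit{consistent} if $y\in\pi_E(X_A^{\ge0})$. By \cite[Theorem 3.6]{CRY}, this holds exactly when $y\in X_{A_E}^{\ge0}$ and $\supp(y)=F\cap E$ for a facial set $F$ of $A$. An inconsistent observation has no completion to $\M_A$, so we fix a consistent $y$ and put
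\begin{align*}
S=\supp(y),\qquad Z=E\setminus S,\qquad \mathcal{F}=\{F\text{ a facial set of }A:F\cap E=S\}.
\end{align*}
The space $V$ and the cone $C$ are formed from this set $S$, and we let
\begin{align*}
K=\bigcup_{F\in\mathcal{F}}C_F.
\end{align*}
By Lemma \ref{lem:faces}, $K$ is the union of the faces of $C$ that contain no $\bar a_i$ with $i\in Z$. It is also the union of the interiors of these faces, and it contains the origin.

\subsection{Moment Coordinates}
At first we impose only the non-zero observations, and consider the closed set
\begin{align*}
W=\{p\in X_A^{\ge0}:p_i=y_i\text{ for all }i\in S\}.
\end{align*}
By Lemma \ref{lem:orbits}, there is $w_0\in\R^k$ with $y_i=e^{w_0^Ta_i}$ for $i\in S$. Put $q_i=e^{w_0^Ta_i}$ for all $i\in[n]$. Let $F\supseteq S$ be a facial set, and let $V_F$ be the span of $C_F$. By the same lemma, the points of $W$ with support $F$ are parametrized bijectively by the functionals $\xi\in V_F^*$, through
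\begin{align*}
p_i(\xi)=q_ie^{\xi(\bar a_i)}\quad\text{for }i\in F,\qquad p_i(\xi)=0\quad\text{for }i\notin F.
\end{align*}
The mass $g_F(\xi)=|p(\xi)|$ has positive definite Hessian, and its gradient is
\begin{align}\label{eq:gradient}
\nabla g_F(\xi)=\sum_{i\in F}p_i(\xi)\bar a_i=\bar Ap(\xi).
\end{align}

The next statement is Birch's theorem for the vectors $\bar a_i$; compare \cite[Proposition 2.3]{PS} and the mixed parametrization of exponential families in \cite{BN}. We include a proof since $C$ need not be pointed.

\begin{proposition}\label{prop:birch}
The map $p\mapsto\bar Ap$ is a homeomorphism from $W$ onto $C$. It takes the points with support $F$ onto $\interior(C_F)$.
\end{proposition}
\begin{proof}
The interior of $C_F$ consists of the vectors $u=\sum_{i\in F}\lambda_i\bar a_i$ with all $\lambda_i>0$, so it contains every $\bar Ap(\xi)$. For such a vector $u$,
\begin{align*}
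g_F(\xi)-\xi(u)=\sum_{i\in F}\left(q_ie^{\xi(\bar a_i)}-\lambda_i\xi(\bar a_i)\right).
\end{align*}
Each function $s\mapsto q_ie^s-\lambda_is$ is strictly convex and tends to infinity as $s\to\pm\infty$. Since the $\bar a_i$ with $i\in F$ span $V_F$, the sum has exactly one critical point. By \eqref{eq:gradient}, exactly one $\xi$ satisfies $\bar Ap(\xi)=u$. The interiors of the faces partition $C$, so $\bar A:W\to C$ is a continuous bijection.

It remains to show that this map is proper. The function $\psi(x)=\sum_i(x_i\log(x_i/q_i)-x_i)$ is continuous and convex on $\R^n_{\ge0}$, and it tends to infinity with $|x|$. Let $p=p(\xi)\in W$ have support $F$, and let $x\in\R^n_{\ge0}$ satisfy $\bar Ax=\bar Ap$. Then $\supp(x)\subseteq F$ by Lemma \ref{lem:faces}, and convexity gives
\begin{align*}
\psi(x)\ge\psi(p)+\sum_{i\in F}(x_i-p_i)\xi(\bar a_i)=\psi(p).
\end{align*}
By Carath\'eodory's theorem, we may take $x$ to be supported on a linearly independent set of the $\bar a_i$. If $\bar Ap$ ranges over a bounded set, then these $x$ are bounded. Hence $\psi(p)$ is bounded above, and $p$ is bounded.
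\end{proof}

\subsection{The Completion of Least Mass}
Let $\beta:C\to W$ be the inverse of this homeomorphism. To impose the condition $|p|=1$, we need to know how the mass varies on $C$.

\begin{lemma}\label{lem:monotone}
For every non-zero $u\in C$, the function $t\mapsto|\beta(tu)|$ is continuous, strictly increasing, and unbounded on $[0,\infty)$.
\end{lemma}
\begin{proof}
Continuity follows from Proposition \ref{prop:birch}, and unboundedness from $\bar A\beta(tu)=tu$. Let $u\in\interior(C_F)$. For $t>0$ we have $\beta(tu)=p(\xi_t)$, where $\nabla g_F(\xi_t)=tu$. By the inverse function theorem, $\xi_t$ is smooth in $t$, and differentiating gives
\begin{align*}
\sum_{i\in F}p_i(\xi_t)\,\dot\xi_t(\bar a_i)\,\bar a_i=u.
\end{align*}
In particular, some $\dot\xi_t(\bar a_i)$ is non-zero. Therefore
\begin{align*}
\frac{d}{dt}|\beta(tu)|=\dot\xi_t\big(\nabla g_F(\xi_t)\big)=t\,\dot\xi_t(u)=t\sum_{i\in F}p_i(\xi_t)\,\dot\xi_t(\bar a_i)^2>0
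\end{align*}
for all $t>0$.
\end{proof}

\begin{definition}
The \textit{least mass} of a consistent partial observation $y$ is $\Phi(y)=|\beta(0)|$.
\end{definition}

\begin{corollary}\label{cor:least}
The points $p\in X_A^{\ge0}$ with $\pi_E(p)=y$ form the set $\beta(K)$. Among them, $\beta(0)$ is the only point of least mass and the only point with $Ap\in\im A_S$. Moreover,
\begin{align}\label{eq:phi}
\Phi(y)=\inf\Big\{\sum_{i=1}^ne^{w^Ta_i}:w\in\R^k,\ w^Ta_i=\log y_i\text{ for all }i\in S\Big\}.
\end{align}
\end{corollary}
\begin{proof}
A point of $W$ projects to $y$ exactly when its support belongs to $\mathcal{F}$, which gives the first claim. The second follows from $0\in K$ and Lemma \ref{lem:monotone}. That lemma also shows that $\beta(0)$ minimizes the mass on all of $W$. The positive points $\beta(\interior(C))$ are dense in $W$, which gives \eqref{eq:phi}.
\end{proof}

Thus $\Phi(y)$ is the value of a convex program. For a diagonal partial matrix in the independence model, this is the minimization carried out in the proof of \cite[Theorem 2.2]{KR}, and $\Phi(y)=(\sum_i\sqrt{y_i})^2$.

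%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Completion to the Log-Linear Model}\label{sec:model}
We keep the notation of Section \ref{sec:toric}. We first describe $\Comp(y)\subseteq\M_A$ up to homeomorphism, then compute its homotopy type, and then bound its number of components and its Betti numbers.

\subsection{The Set of Completions}
Choose a Euclidean norm on $V$, with unit sphere $\Sph(V)$. The \textit{direction} of a point $p$ with $\bar Ap\ne0$ is
\begin{align*}
\delta(p)=\bar Ap/\|\bar Ap\|.
\end{align*}
Our main theorem says that when the least mass is below one, there is exactly one completion in each direction of $K$.

\begin{theorem}\label{thm:main}
Let $E\subseteq[n]$ be any subset, and let $y\in\R^E$ be consistent.
\begin{enumerate}
\item[1.] If $\Phi(y)>1$, then $y$ has no completion to $\M_A$.
\item[2.] If $\Phi(y)=1$, then $\beta(0)$ is the unique completion of $y$ to $\M_A$.
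\item[3.] If $\Phi(y)<1$, then $\delta$ is a homeomorphism from $\Comp(y)$ onto $K\cap\Sph(V)$. For $F\in\mathcal{F}$, it takes the completions with support $F$ onto $\interior(C_F)\cap\Sph(V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:least}, $\Comp(y)$ consists of the points of $\beta(K)$ with mass one, and the first two parts follow. Suppose that $\Phi(y)<1$. Then $\beta(0)\notin\Comp(y)$, so $\delta$ is defined and continuous on $\Comp(y)$. By Lemma \ref{lem:monotone}, for each $u\in K\cap\Sph(V)$ there is exactly one $t>0$ with $|\beta(tu)|=1$. Hence $\delta$ is a bijection onto $K\cap\Sph(V)$, and it is a homeomorphism because $\Comp(y)$ is compact. The statement on supports comes from Proposition \ref{prop:birch}.
\end{proof}

The completions in the third case can be found by convex optimization. If $p(\xi)$ is the completion with direction $u\in\interior(C_F)$, then $g_F(\xi)=1$ and $\nabla g_F(\xi)$ is a positive multiple of $u$. By strict convexity, $\xi$ is the unique maximizer of $\xi(u)$ subject to $g_F(\xi)\le1$.

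For positive observations, the complex $K\cap\Sph(V)$ has only two possible shapes.

\begin{corollary}\label{cor:positive}
Let $y\in\R^E_{>0}$ be consistent with $\Phi(y)<1$.
\begin{enumerate}
\item[1.] If $E$ is not central, then $\Comp(y)$ is homeomorphic to a closed ball of dimension $c-1$.
\item[2.] If $E$ is central, then $\Comp(y)$ is homeomorphic to the sphere $\Sph^{c-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $S=E$, so $K=C$ and $\dim V=c$. If $E$ is central, then $C$ has no non-empty proper face, so $C=V$. Otherwise $C$ is the direct sum of a linear space and a non-zero pointed cone. Then $C\cap\Sph(V)$ is the join of a possibly empty sphere with a non-empty polytope, which is a closed ball.
\end{proof}

For $c=1$ these sets consist of one point and two points. When $|E|=\rank A_E=d$, a positive completable $y$ is interior to the completable region exactly if $\Phi(y)<1$, as we note in Section \ref{sec:region}. So we recover the counts of \cite[Theorems 4.13 and 4.16]{CRY}. When $|E|<d$ we have $c\ge2$, and a positive completable $y$ has infinitely many completions unless $\Phi(y)=1$.

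Theorem \ref{thm:main} also determines the components of the algebraic variety of completions.

\begin{corollary}\label{cor:variety}
Let $y$ be consistent with $\Phi(y)<1$. If $K=\{0\}$ there is no completion, and if $K$ is a line there are two. Otherwise, the Zariski closure of $\Comp(y)$ has exactly one irreducible component for each maximal element $F$ of $\mathcal{F}$, and this component has dimension $\rank A_F-\rank A_S-1$.
\end{corollary}
\begin{proof}
The first two cases are immediate. In the remaining case, let $F\in\mathcal{F}$ be maximal. A face of $C$ that is a linear space lies in every non-empty face. So $C_F$ is neither $\{0\}$ nor a line, as otherwise $K=C_F$. Hence $\interior(C_F)\cap\Sph(V)$ is non-empty and connected. By Theorem \ref{thm:main}, so is the level set $\{g_F=1\}$, which is a real analytic manifold because $\nabla g_F$ does not vanish on it. The completions with support $F$ are its image under the analytic embedding $\xi\mapsto p(\xi)$, so their Zariski closure is irreducible. They form a semialgebraic set, so the closure has dimension $\dim C_F-1$. As $F$ ranges over the maximal elements of $\mathcal{F}$, the union of these sets is dense in $\Comp(y)$. Comparing supports shows that none of the closures contains another.
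\end{proof}

\subsection{The Homotopy Type}
When $y$ has zero coordinates, the complex $K$ can have many faces even if $E$ is small. We now replace it by a complex built from the observed columns. Let
\begin{align*}
R=\cone(\bar a_i:i\in Z)\subseteq C.
\end{align*}
The span of $R$ is $\im A_E/\im A_S$, which has codimension $c$ in $V$. Since $\mathcal{F}$ is non-empty, there is a functional $\eta$ on $V$ that is non-negative on $C$ and positive on each $\bar a_i$ with $i\in Z$.

\begin{lemma}\label{lem:retract}
The set $K\setminus\{0\}$ is a deformation retract of $C\setminus R$.
\end{lemma}
\begin{proof}
Write $C=\{u:\xi_1(u)\ge0,\dotsc,\xi_s(u)\ge0\}$, with $\eta$ among the $\xi_j$. For $i\in Z$ and $u\in C$, put
\begin{align*}
t_i(u)=\min\left\{\frac{\xi_j(u)}{\xi_j(\bar a_i)}:\xi_j(\bar a_i)>0\right\},\qquad r_i(u)=u-t_i(u)\bar a_i.
\end{align*}
These functions are continuous. We have $t_i(u)=0$ exactly when the smallest face containing $u$ does not contain $\bar a_i$. Hence $K$ is the common zero set of the $t_i$.

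The map $r_i$ sends $C$ to $C$, fixes $K$, and satisfies $t_i(r_i(u))=0$. It does not increase any $\xi_j$, so it does not increase any $t_l$. Thus the composition of all the $r_i$ maps $C$ into $K$. If $u\notin R$, then the segment from $u$ to $r_i(u)$ avoids $R$, because $R+\R_{\ge0}\bar a_i\subseteq R$. Following these segments for each $i\in Z$ in turn is a deformation retraction of $C\setminus R$ onto $K\setminus R$. Finally, $K\cap R=\{0\}$ by Lemma \ref{lem:faces}.
\end{proof}

In the next definition the facets are those of $A_E$, while centrality always refers to $A$.

\begin{definition}
Let $\Gamma$ be the simplicial complex whose vertices are the central facets of $A_E$ that contain $S$, and in which a set of vertices is a face when its intersection is central.
\end{definition}

If $y$ is positive, then $\Gamma$ is empty. If the columns of $A_E$ are linearly independent, then its facets containing $S$ are the sets $E\setminus\{i\}$ with $i\in Z$. In that case the non-empty faces of $\Gamma$ may be identified with the non-empty sets $J\subseteq Z$ for which $E\setminus J$ is central.

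\begin{theorem}\label{thm:homotopy}
Let $y\in\R^E$ be consistent with $\Phi(y)<1$. The algebraic moment map restricts to a homotopy equivalence
\begin{align*}
\mu_A:\Comp(y)\to P_A\setminus\big(\im A_S+\cone(A_Z)\big).
\end{align*}
\begin{enumerate}
\item[1.] If $E$ is not central, then $\Comp(y)$ is contractible.
\item[2.] If $E$ is central, then $\Comp(y)\simeq\Sigma^c\,\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $\bar A:\Comp(y)\to C\setminus R$ is homotopic to $\delta$, so it is a homotopy equivalence by Theorem \ref{thm:main} and Lemma \ref{lem:retract}. It is the composition of $\mu_A$ with the map $x\mapsto\bar x$ from $\{x\in P_A:\bar x\notin R\}$ to $C\setminus R$. Write $R$ as an intersection of finitely many closed linear half-spaces, and cover $C\setminus R$ by the intersections of $C$ with their complements. Any intersection of members of this cover is convex, and so is its preimage in $P_A$. If the intersection is non-empty, then so is the preimage, because every non-zero point of $C$ is a positive multiple of some $\bar x$ with $x\in P_A$. By (T3), the map $x\mapsto\bar x$ is a homotopy equivalence, and therefore so is $\mu_A$.

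\medskip
\noindent\textit{1.} If $E$ is not central, then $R$ lies in a proper face of $C$. Hence $C\setminus R$ is star-shaped about any interior point of $C$.

\medskip
\noindent\textit{2.} Let $E$ be central. The case $Z=\emptyset$ is Corollary \ref{cor:positive}, so assume that $Z\ne\emptyset$. By Lemma \ref{lem:faces} applied to $A_E$, the faces of $R$ are the cones $R_G=\cone(\bar a_i:i\in G)$, where $G\supseteq S$ is a facial set of $A_E$. If $G$ is central, then $\sum_{i\in G}\bar a_i$ lies in no proper face of $C$. If $G$ is not central, then $R_G$ lies in a proper face of $C$. Thus
\begin{align}\label{eq:central}
R_G\cap\interior(C)\ne\emptyset\quad\text{if and only if}\quad G\text{ is central}.
\end{align}
For $G=E$, we see that the point $o=\sum_{i\in Z}\bar a_i$ lies in both $\interior(R)$ and $\interior(C)$.

Choose subspaces $L_0\subset L_1\subset\dotsb\subset L_c=V$, each a hyperplane in the next, where $L_0$ is the span of $R$. Put $D_j=(C\cap L_j)\setminus R$. For $j\ge1$, the hyperplane $L_{j-1}$ cuts $D_j$ into two relatively closed halves that meet in $D_{j-1}$. Since $o\in\interior(C)$, each half contains a point outside $L_{j-1}$. Since $R\subseteq L_{j-1}$, the half is star-shaped about that point. By (T1) we have $D_j\simeq\Sigma D_{j-1}$, and so $C\setminus R\simeq\Sigma^cD_0$.

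It remains to show that $D_0\simeq\Gamma$. For $u\in L_0$, define
\begin{align*}
\sigma(u)=\min\{t\in\R:u+to\in C\},\qquad\tau(u)=\min\{t\in\R:u+to\in R\}.
\end{align*}
These are finite, because $o$ is interior to both cones and $\eta(o)>0$. They are continuous and piecewise linear, and both decrease by $t$ when $to$ is added to $u$. In these terms,
\begin{align*}
D_0=\{\sigma\le0<\tau\}\qquad\text{and}\qquad\partial R\cap\interior(C)=\{\sigma<0=\tau\}.
\end{align*}
Moving $u$ along the segment to $u+\sigma(u)o$ is a deformation retraction of $D_0$ onto $\{\sigma=0<\tau\}$. The map $u\mapsto u+\tau(u)o$ takes this set homeomorphically onto $\partial R\cap\interior(C)$, with inverse $u\mapsto u+\sigma(u)o$. The last set is covered by the convex sets $R_G\cap\interior(C)$, where $G$ runs over the facets of $A_E$ containing $S$. By \eqref{eq:central}, the nerve of this cover is $\Gamma$, and (T2) finishes the proof.
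\end{proof}

We record a second description of $\Gamma$ for the case that $E$ is central and $Z\ne\emptyset$. Then $R$ is the cone over the polytope $Q=R\cap\{\eta=1\}$, which has at most $|Z|$ vertices and has dimension $\rank A_E-\rank A_S-1$. The set $N=Q\cap\partial C$ is a union of proper faces of $Q$. Since $0\notin\interior(C)$, the proof above shows that
\begin{align}\label{eq:complement}
\Gamma\simeq\partial Q\setminus N.
\end{align}

\begin{example}\label{ex:coins}
For the three coins of the introduction, $P_A$ is a cube and $E$ consists of the three neighbors of a vertex. This set is central and $c=1$. Any two of its elements lie in a common square face, so $\Gamma$ is empty and $\Comp(0)\simeq\Sph^0$.

In \cite[Example 4.6]{CRY}, the polytope $P_A$ is a triangle and $E$ consists of two interior points. Again $c=1$, but for $y=0$ the complex $\Gamma$ now consists of two points. Its suspension is a circle, and indeed $\Comp(0)$ is the boundary of the model.
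\end{example}

Apart from rationality, there is no restriction on the pair $(Q,N)$. Note that $y=0$ is always consistent, with $\Phi(0)=0$.

\begin{proposition}\label{prop:realize}
Let $b_1,\dotsc,b_z\in\mathbb{Q}^\rho$ be distinct points that affinely span $\R^\rho$. Let $Q'$ be their convex hull, let $N'$ be a union of proper faces of $Q'$, and let $c\ge0$. There are a matrix $A$ and a central set $E$ of corank $c$ such that, for $y=0$, an affine isomorphism takes the $b_i$ to the columns of $A_E$ and takes $(Q',N')$ to $(Q,N)$.
\end{proposition}
\begin{proof}
For each non-empty face of $Q'$ in $N'$, choose a rational half-space that contains $Q'$ and whose boundary meets $Q'$ in exactly that face. Let $P'$ be the intersection of these half-spaces with a rational cube containing $Q'$ in its interior. Then $Q'\subseteq P'$ and $Q'\cap\partial P'=N'$. Build $A$, as in Section \ref{sec:background}, from the points $(b_i,0)$ and the vertices of $P'\times[-1,1]^c$, and let $E$ index the points $(b_i,0)$. This set has corank $c$, and it is central because $Q'$ meets the interior of $P'$. For $y=0$ we may take $\eta$ to equal one on every column. Then $Q$ is the convex hull of the columns of $A_E$, and $N=Q\cap\partial P_A$.
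\end{proof}

\begin{corollary}\label{cor:universal}
For every finite simplicial complex $\Lambda$ and every $c\ge0$, there are $A$ and $E$ with $|E|=\rank A_E=\rank A-c$ such that $\Comp(0)\simeq\Sigma^c\Lambda$.
\end{corollary}
\begin{proof}
Regard $\Lambda$ as a family of subsets of $[z]$ that contains $\emptyset$ but not $[z]$, enlarging $z$ if necessary. Apply Proposition \ref{prop:realize} to the vertices $b_1,\dotsc,b_z$ of a simplex, with $N'$ the union of the faces $\conv(b_i:i\notin J)$ for $J\notin\Lambda$. Then $E\setminus J$ is central exactly when $J\in\Lambda$, so $\Gamma=\Lambda$.
\end{proof}

The case $c=1$ satisfies the hypothesis on $E$ made in \cite{CRY}. Even there, the set of completions can have any prescribed finite torsion in its homology once zeros are allowed. The observation need not vanish entirely. One may add a $1\times1$ diagonal block to $A$ and observe the new outcome with probability $1/2$, which only rescales the completions.

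\subsection{Enumerating Completions}
Although the set of completions can be complicated, its number of components is bounded independently of $n$. For $m>d$, the number $\gamma(m,d)$ in \eqref{eq:gamma} counts the facets of the \textit{cyclic polytope}, the convex hull of $m$ distinct points on the curve $(t,t^2,\dotsc,t^d)$. By the upper bound theorem \cite{McMullen}, no $d$-polytope with at most $m$ vertices has more facets.

\begin{theorem}\label{thm:count}
Let $\M_A$ have dimension $d\ge1$, let $|E|=m\ge1$, and let $y$ be any point of the completable region.
\begin{enumerate}
\item[1.] If $c\ge2$, then $\Comp(y)$ is $(c-2)$-connected, and in particular connected.
\item[2.] If $c=1$, then $\Comp(y)$ has one or two connected components. It has two exactly when $\Phi(y)<1$, the set $E$ is central, and no facet of $A_E$ containing $S$ is central. In that case both components are contractible.
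\item[3.] In all cases, $\Comp(y)$ has at most $\gamma(m,d)$ connected components. For all $m,d\ge1$ there are $A$, $E$, and $y$ for which it consists of exactly $\gamma(m,d)$ points.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Phi(y)=1$ or $E$ is not central, then $\Comp(y)$ is contractible by Theorems \ref{thm:main} and \ref{thm:homotopy}. Otherwise $\Comp(y)\simeq\Sigma^c\Gamma$. A $c$-fold suspension is $(c-2)$-connected, and $\Sigma\Gamma$ is connected unless $\Gamma$ is empty, in which case it is $\Sph^0$. This proves the first two parts. Since $c\ge d+1-m$, they imply the bound in the third part whenever $c\ge1$. If $c=0$, then $m>d$ and the columns of $A_E$ span a $d$-polytope with at most $m$ vertices. The vertices of $\Gamma$ are among its facets, so $\Gamma$ has at most $\gamma(m,d)$ components.

For sharpness when $m<d$, take $A$ to be the identity matrix of size $d+1$ and $y=(1,0,\dotsc,0)$. In the other cases take $y=0$. For $m=d$, let $E$ index $d$ affinely independent rational points of $\R^d$. Add two rational points off their affine span whose midpoint is their barycenter. For $m>d$, let $E$ index $m$ rational points defining a cyclic $d$-polytope. For each facet, add a rational point beyond that facet only and close to its barycenter. The midpoint of the barycenters of two distinct facets is interior to the cyclic polytope, so we can arrange the same for any two added points.

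In both constructions there are $\gamma(m,d)$ added points. Each is a vertex of $P_A$, being the only point in a suitable open half-space, and no proper face contains two of them. The non-empty facial sets disjoint from $E$ are therefore these singletons, and each supports exactly one completion.
\end{proof}

The four completions of the three coins show that the value $\gamma(4,3)=4$ is attained by an independence model.

We turn to the reduced Betti numbers $\tilde b_i$ over an arbitrary field. For completable $y$, Theorems \ref{thm:main} and \ref{thm:homotopy} show that $\tilde b_i(\Comp(y))=0$ for $i<c-1$ and that $\tilde b_{c-1}(\Comp(y))\le1$. Homology in higher degrees can only come from observed zeros.

\begin{theorem}\label{thm:betti}
Let $y$ be a point of the completable region with $z\ge1$ zero coordinates, and put $\rho=\rank A_E-\rank A_S-1$. For every $j\ge0$,
\begin{align*}
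\tilde b_{c+j}(\Comp(y))\le\sum_{l=1}^{\rho}\binom{l-1}{j}\binom{z-\rho-1+\min(l,\rho-l)}{\min(l,\rho-l)}.
\end{align*}
For all $c,j\ge0$ and $z>\rho\ge1$, equality holds for some $A$, $E$, and $y$.
\end{theorem}
\begin{proof}
We may assume that $\Phi(y)<1$ and that $E$ is central. By Theorem \ref{thm:homotopy} and \eqref{eq:complement}, the left side is $\tilde b_j(\partial Q\setminus N)$, where $\partial Q$ is a sphere of dimension $\rho-1$. Both sides vanish for $j\ge\rho$, so suppose that $s=\rho-1-j\ge0$. By Alexander duality, $\tilde b_j(\partial Q\setminus N)=\tilde b_{s-1}(N)$, with the convention $\tilde b_{-1}(\emptyset)=1$.

Triangulate the boundary complex of $Q$ without new vertices. This gives a simplicial sphere $T$ with at most $z$ vertices, in which $N$ is a subcomplex. Let $f_{t-1}$ be the number of faces of $T$ with $t$ vertices, and define $h_0,\dotsc,h_\rho$ by
\begin{align*}
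\sum_{t=0}^{\rho}f_{t-1}x^t=\sum_{l=0}^{\rho}h_lx^l(1+x)^{\rho-l}.
\end{align*}
The number $\tilde b_{s-1}(N)$ is at most the dimension of the space of reduced $(s-1)$-cycles of $T$, with equality when $N$ is the $(s-1)$-skeleton. The augmented chain complex of $T$ is exact below its top degree, so this dimension is
\begin{align*}
\sum_{t=0}^s(-1)^{s-t}f_{t-1}=\sum_{l=0}^{\rho-1}\binom{\rho-1-l}{j}h_l=\sum_{l=1}^{\rho}\binom{l-1}{j}h_l.
\end{align*}
The first equality comes from dividing the defining identity by $1+x$ and comparing coefficients of $x^s$. The second uses the Dehn--Sommerville relations $h_l=h_{\rho-l}$. The upper bound theorem for spheres \cite{Stanley} states that $h_l\le\binom{z-\rho-1+l}{l}$, and for $l\le\rho/2$ the cyclic polytope attains equality. This proves the bound. For sharpness, apply Proposition \ref{prop:realize} to a cyclic polytope and its $(s-1)$-skeleton.
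\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Shape of the Completable Region}\label{sec:region}
Theorem \ref{thm:main} decides membership in the completable region for every $E$. A consistent $y$ is completable exactly when $\Phi(y)=1$, or when $\Phi(y)<1$ and $K\ne\{0\}$. To determine the topology of the region, we use the theorem that graphs of monotone maps are regular cells. We state it in the form recalled in \cite[Theorems 2.5 and 2.8]{BGVcubes}, where it is applied to monomial images of cubes.

\begin{theorem}[\cite{BGV}]\label{thm:bgv}
Let $U\subseteq\R^m$ be a bounded semialgebraic set which is the graph of a continuous map on a non-empty open subset of an $r$-dimensional coordinate subspace. Suppose that:
\begin{enumerate}
\item[1.] a coordinate projection is injective on $U$ if and only if the image of $U$ has dimension $r$;
\item[2.] every subset of $U$ cut out by finitely many conditions of the form $x_i<b_i$, $x_i=b_i$, or $x_i>b_i$ is empty or connected.
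\end{enumerate}
Then the pair $(\overline U,U)$ is homeomorphic to $([0,1]^r,(0,1)^r)$.
\end{theorem}

As in \cite{BGVcubes}, we check these hypotheses by taking logarithms.

\begin{theorem}\label{thm:region}
Let $E\subseteq[n]$ be non-empty with $r=\rank A_E<\rank A$. Then
\begin{align*}
\pi_E(\M_A)=\{y\in\R^E:y\text{ is consistent and }\Phi(y)\le1\},
\end{align*}
and this set is homeomorphic to a closed ball of dimension $r$. The interior of the ball is
\begin{align*}
U=\{y\in X_{A_E}^{>0}:\Phi(y)<1\}.
\end{align*}
A completable $y$ lies on the boundary sphere if and only if it has a zero coordinate or has a completion $p$ with $\mu_A(p)\in\im A_E$.
\end{theorem}
\begin{proof}
Since $c\ge1$, both homotopy types in Theorem \ref{thm:homotopy} are non-empty. With Theorem \ref{thm:main}, this gives the first equality. Every point of $X_{A_E}^{>0}$ is consistent by Lemma \ref{lem:orbits}, and \eqref{eq:phi} gives
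\begin{align*}
U=\pi_E\big(\{p\in X_A^{>0}:|p|<1\}\big).
\end{align*}
Thus $U$ is non-empty, bounded, and semialgebraic, and it lies in the compact set $\pi_E(\M_A)$. If $p\in\M_A$ and $0<t<1$, then $tp$ is a limit of points of $X_A^{>0}$ with mass less than one. It follows that $\overline U=\pi_E(\M_A)$.

The coordinate-wise logarithm of $U$ is the image under $A_E^T$ of the open convex set $\{w\in\R^k:\sum_ie^{w^Ta_i}<1\}$. So it is an open convex subset of the $r$-dimensional space $\im A_E^T$. Choosing $r$ independent columns of $A_E$ exhibits $U$ as the graph of a continuous map on an open set. In logarithmic coordinates, a coordinate projection is linear. It is injective on $U$ exactly when its rank on $\im A_E^T$ is $r$, which is the first hypothesis of Theorem \ref{thm:bgv}. The sets in the second hypothesis are convex in logarithmic coordinates. Hence $\overline U$ is a closed ball with interior $U$.

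A completable $y$ lies outside $U$ exactly when it has a zero coordinate or $\Phi(y)=1$. For positive $y$ we have $S=E$. By Corollary \ref{cor:least}, $\Phi(y)=1$ then holds exactly when some completion $p$ satisfies $Ap\in\im A_E$.
\end{proof}

If the columns of $A_E$ are also linearly independent, then $U$ is the interior of the completable region in $\R^E$. Indeed, $U$ is open in $\R^E$, and points with a zero coordinate are not interior. Points with $\Phi(y)=1$ are not interior either, because $\Phi(ty)=t\Phi(y)$ for $t>0$. When moreover $c=1$, the positive distributions with $\mu_A(p)\in\im A_E$ form the singular locus that appears in \cite[Theorem 4.11]{CRY}.

The last example shows that the rank hypothesis in Theorem \ref{thm:region} cannot be dropped.

\begin{example}
Let
\begin{align*}
A=\begin{pmatrix}3&2&1&0\\0&1&2&3\end{pmatrix}
\end{align*}
and $E=\{2,3\}$, so that $c=0$. The model is an arc with endpoints $(1,0,0,0)$ and $(0,0,0,1)$. The projection $\pi_E$ is injective on the positive part of the arc, and it sends both endpoints to the origin. The completable region is therefore a circle, and the origin has $\gamma(2,1)=2$ completions.
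\end{example}

\end{document}
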